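# Sequential Spectral Sparsification in Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with graph kernels requires the Laplacian of a graph that may be too large to store. For $n$ vertices, sequential resampling methods such as SQUEAK approximate the Laplacian to a factor $1\pm\varepsilon$ in one pass using $O(\varepsilon^{-2}n\log^2 n)$ bits. The best published algorithm uses $\varepsilon^{-2}n\log n\cdot\mathrm{poly}(\log\log n)$ bits, while $\Omega(\varepsilon^{-2}n\log n)$ bits are necessary even offline. In this paper we close the gap for every $\varepsilon\ge n^{-1/(\log\log n)^3}$, and in particular for constant $\varepsilon$. Our algorithm, DOSE, reads the edges once, uses $O(\varepsilon^{-2}n\log n)$ bits, and returns a spectral approximation with $O(n/\varepsilon^2)$ edges. It rests on a dichotomy: every graph splits into a part that can be made dense without changing its Laplacian much, and a part whose edges have very short names. The result concerns space only. The algorithm takes exponential time, and its output need not be a subgraph of the input.

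## 1 Introduction

Laplacian regularization, spectral clustering and cut problems access a graph only through its Laplacian, so the graph can be replaced by a sparse spectral approximation. Batson, Spielman and Srivastava [1] showed that $O(n/\varepsilon^2)$ edges, or $O(\varepsilon^{-2}n\log n)$ bits, always suffice. Carlson et al. [5] showed that no data structure can use fewer bits. Unfortunately, the construction of [1] needs the whole graph in memory.

When the edges arrive in a stream, a natural approach is to keep a sample and thin it as the leverage scores decrease. This was proposed for graphs by Kelner and Levin [10], analyzed by Kyng et al. [11], and developed for kernel matrices in the SQUEAK algorithm of Calandriello, Lazaric and Valko [4]. Resampling accumulates no error, but it oversamples by a factor $\log n$, because otherwise some small group of vertices is unlucky. Applying [1] repeatedly avoids oversampling, but the errors then add up over the levels of a merge-and-reduce tree [2].

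Cohen-Addad et al. [7] shortened this tree using online sampling [6], which reduces the overhead to $\mathrm{poly}(\log\log n)$. They ask whether streaming requires any additional space. Wang et al. [14] removed similar overheads for clustering and dense matrices by storing coordinates at low precision, and mention graphs as a possible further application. The cost of an edge, however, lies in the names of its endpoints, which cannot be rounded.

We show that streaming requires no additional space, up to a constant factor. Our algorithm, Densify Or Succinctly Encode (DOSE), combines three results.

First, we use semidefinite duality to remove from the stored graph everything that is spectrally equivalent to a graph of large degree. The dual solution places the remaining edges in a short list of candidate pairs, and an edge can be named by its position in that list.

Second, we give a Nyström-type representation of a large-degree graph, with relative error, as a bipartite graph between the vertices and a few landmarks.

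Third, we show that such bipartite graphs can be summarized sequentially with $O(\varepsilon^{-2})$ samples per vertex and no logarithmic oversampling. Many vertices share each landmark, so individual bad luck averages out.

## 2 Background

**Notation.** A graph $G$ is a nonnegative weight function on the pairs of $V=[n]$. Its Laplacian is $L_G(x)=\sum_{\{u,v\}}G(u,v)(x_u-x_v)^2$. We identify quadratic forms with symmetric matrices and write $|A|\preceq A'$ for $-A'\preceq A\preceq A'$. For a pair $e=\{u,v\}$, $b_e$ is the difference of the indicator vectors of $u$ and $v$. A word has $O(\log n)$ bits. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$.

**Model.** The input is an arbitrary fixed sequence of $\mathrm{poly}(n)$ edge insertions, with positive integer weights at most $\mathrm{poly}(n)$. Constants may depend on these exponents. Space includes all workspace.

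**Definition 1.** A graph $H$ on $V$ is *$\varepsilon$-accurate* for $G$ if $|L_H-L_G|\preceq\varepsilon L_G$.

We take $n$ large and $\varepsilon$ below a small constant, and prove error $O(\varepsilon)$. Rescaling $\varepsilon$ gives the stated results. Throughout,
$$\kappa=\lceil\varepsilon^{-1}\log n\rceil,\qquad\text{so that}\qquad \log\kappa=O\big(\log n/(\log\log n)^3\big).$$

**Sparsification.** We use the following form of the result of [1].

**Proposition 1.** Let $A=\sum_i\phi_i^2$, where the linear forms $\phi_i$ span a space of dimension $s$, and let $0<\eta<1$. There are weights $w_i\ge0$, of which $O(s/\eta^2)$ are nonzero, with $|\sum_iw_i\phi_i^2-A|\preceq\eta A$.

With merge-and-reduce [2], this gives a deterministic *accumulator*. It receives $\mathrm{poly}(n)$ squares spanning dimension $s$, stores $O(s\varepsilon^{-2}\log^3n)$ of them, and maintains their sum to a factor $1\pm\varepsilon$.

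**Metric compression.** We also use a theorem of Indyk and Wagner [9].

**Proposition 2.** Any $n$ Euclidean points with aspect ratio $\mathrm{poly}(n)$ have a sketch of $O(\varepsilon^{-2}n\log n)$ bits from which a deterministic decoder, working within the same space, recovers every distance to a factor $1\pm\varepsilon$.

## 3 Sequential Landmark Sampling

We begin with a special case. A *landmark graph* is a bipartite graph between $V$ and a set $Z$ of auxiliary vertices of positive degree. We identify it with its Laplacian
$$\mathcal E(x,y)=\sum_{u\in V,\,z\in Z}w(u,z)(x_u-y_z)^2 .$$

Lay edges of a vertex $u$ end to end on a *line* $[0,D_u)$, giving each a length equal to its weight. Let $z(s)$ be the landmark at position $s$, and let $\mu_u(s)=s^{-1}\int_0^sy_{z(\sigma)}d\sigma$. Differentiating $s(\mu_u(s)-x_u)^2$ gives a continuous version of Welford's identity [15]:
$$\int_0^{D_u}(x_u-y_{z(s)})^2ds=D_u\big(x_u-\mu_u(D_u)\big)^2+\int_0^{D_u}\big(y_{z(s)}-\mu_u(s)\big)^2ds.\tag{1}$$
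The last term involves only landmarks, so it fits in an accumulator when $Z$ is small. It remains to estimate the running means $\mu_u(s)$.

Let $q=2\lceil\varepsilon^{-2}\rceil$. For each *epoch* $J\ge1$, put $s_{J,i}=4^Ji^2/q^2$ and define the *cells* $I_{J,i}=[s_{J,i-1},s_{J,i})$ for $2\le i\le q$. Their weights are $\omega_{J,2}=s_{J,2}$ and $\omega_{J,i}=|I_{J,i}|$ for $i\ge3$. A cell is *complete* once the line covers it.

By independent reservoir sampling, each cell of each line records the landmark $z_{J,i}$ at a uniformly random position in the cell. For $4^{J-1}\le s<4^J$ and $s_{J,c}\le s<s_{J,c+1}$, we estimate $\mu_u(s)$ by
$$r_u(s)=\frac1{s_{J,c}}\sum_{i=2}^c\omega_{J,i}\,y_{z_{J,i}} .$$
For $s<1$ we set $r_u(s)=y_{z(0)}$. Only complete cells are ever read, and the cells of past epochs are deleted.

> **Algorithm 1: one round of landmark sampling** ($\Delta=\kappa^5$, $\lambda=\kappa^{-15}$)
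>
> Let $\widehat{\mathrm{Res}}$ be effective resistance in the form "previous estimate plus this round's edges". Process each edge $(u,z,w)$ by the first rule that applies. Here $(u,z^*,w^*)$ is the heaviest edge on the line of $u$.
>
> 1. If $u$ is frozen or has already received $\Delta$ edges, freeze $u$ and accumulate $w(x_u-y_z)^2$.
> 2. If the line is nonempty and $w<w^*/(q\Delta)$, accumulate $w(y_{z^*}-y_z)^2$.
> 3. If the line is empty or $w^*\,\widehat{\mathrm{Res}}(z^*,z)\le\lambda$, append the edge to the line. Accumulate $\int(y_z-r_u(s))^2ds$ over the new segment.
> 4. Otherwise, freeze $u$ and accumulate $w(x_u-y_z)^2$.
>
> The estimate is $\widehat{\mathcal E}=\text{accumulator}+\sum_uD_u(x_u-r_u(D_u))^2$.

**Theorem 1.** Suppose a landmark graph with $O(n/\kappa^{25})$ landmarks arrives in $N=O(\log^2n)$ rounds. Each round contains $O(n/\varepsilon^2)$ edges with integer weights at most $\mathrm{poly}(n)$, and may depend on the earlier estimates. Then w.h.p. Algorithm 1 uses $O(n/\varepsilon^2)$ words, and after every round $|\widehat{\mathcal E}-\mathcal E|\preceq O(\varepsilon)\mathcal E$.

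Dependence on earlier estimates must be allowed, because DOSE uses them to filter its input.

## 4 Sequential Graph Sparsification

We now reduce general graphs to landmark graphs. Let $B=\kappa^{81}$.

**Definition 2.** A graph $K$ with weighted degrees $d_u$ is *spread* if $K(u,v)\le\min(d_u,d_v)/B$ for all pairs. A *container* is a set of fewer than $Bn$ pairs of the form $\{e:\widetilde X_+(e)>(1+\varepsilon)\widetilde X_-(e)\}$, where $\widetilde X_\pm$ are the squared distances decoded from two sketches of Proposition 2.

**Lemma 1.** Let $H$ have weights at most $\mathrm{poly}(n)$ and let $\delta=1/\mathrm{poly}(n)$. There are a graph $0\le F\le H$ and a spread graph $K$ such that
$$|L_K-L_F|\preceq\varepsilon L_F+\delta I$$
and the edges of $H-F$ lie in a container. The weights of $K$ can be taken positive on all pairs, at most $\mathrm{poly}(n)$, and multiples of $1/\mathrm{poly}(n)$.

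Once the container is stored, an edge of $H-F$ costs $O(\log\kappa)$ bits instead of $\Theta(\log n)$. For $F$ we use the following representation. Given a landmark graph $\mathcal E$, let $y_{\mathcal E}(x)$ minimize $\mathcal E(x,\cdot)$, and put $\|y\|^2_{\mathcal E}=\mathcal E(0,y)$.

**Definition 3.** A *surrogate* for $F$ with slack $S\succeq0$ is a landmark graph $\mathcal E$ together with a quadratic form $R(y)$, possibly indefinite, such that for all $x,y$,
$$\mathcal E(x,y_{\mathcal E}(x))\le O(1)\,S(x),$$
$$|\mathcal E(x,y)+R(y)-L_F(x)|\le O(\varepsilon)\,S(x)+O(\varepsilon^{-1})\,\|y-y_{\mathcal E}(x)\|_{\mathcal E}^2 .\tag{2}$$

**Lemma 2.** A spread graph $K$ as in Lemma 1 has a surrogate with slack $L_K$, with $O(n/\kappa^{27})$ landmarks and $O(n/\varepsilon^2)$ edges. Its weights are at most $\mathrm{poly}(n)$ and multiples of $1/\mathrm{poly}(n)$. The form $R$ is described by $O(n/\kappa^{13})$ words.

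DOSE keeps a pending batch, a buffer $H=H_0+\dots+H_\ell$, the state of Algorithm 1, and all past corrections $R_t$. Here $N=O(\log^2n)$ bounds the number of batches and $\ell=\lceil\log_2N\rceil$. Its estimate of the Laplacian is
$$\widehat L(x)=L_{\rm batch}(x)+L_H(x)+\widehat{\mathcal E}(x,\hat y)+\sum_tR_t(\hat y),\qquad \hat y=\arg\min_y\widehat{\mathcal E}(x,y).\tag{3}$$

> **Algorithm 2: DOSE** ($\gamma=n^{-2}$, $\bar q=\Theta(\varepsilon^{-2}\log n)$)
>
> For each edge $e$ of weight $w$:
>
> 1. **Filter.** Round $\bar q\,w\,b_e^\top(\widehat L+\gamma I)^{-1}b_e$ up to a power of two and cap it at 1, obtaining $p$. With probability $p$, add $e$ to the batch with weight $w/p$.
>
> When the $t$-th batch reaches $\lceil n/\varepsilon^2\rceil$ edges:
>
> 2. **Reduce.** Let $2^j$ be the largest power of two dividing $t$. Replace the batch and $H_0,\dots,H_{j-1}$ by an $(\varepsilon/\ell)$-accurate reweighted subgraph $H_j$ of their sum, with $O(n\ell^2/\varepsilon^2)$ edges.
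> 3. **Split.** Find $F_t\le H$, a container for $H-F_t$, and a surrogate $(\mathcal E_t,R_t)$ for $F_t$ on new landmarks. Subtract $F_t$ from the buffer and encode the remainder in the container.
> 4. **Sample.** Store $R_t$ and pass $\mathcal E_t$ to Algorithm 1.

Appendix E specifies the rounding and the slack.

**Theorem 2.** Let $n^{-1/(\log\log n)^3}\le\varepsilon\le1/2$. DOSE makes one pass and uses $O(\varepsilon^{-2}n\log n)$ bits. With probability at least $1-1/n$, after every prefix of the stream it can output an $\varepsilon$-accurate graph with $O(n/\varepsilon^2)$ edges.

By the lower bound of [5], this space is optimal up to a constant factor.

**Proof sketch.** The filter leaves $O(\log^2n)$ batches, so the buffer has $O(n\varepsilon^{-2}(\log\log n)^3)$ edges, as in [7]. Their short names compensate for the excess. Weight leaves the buffer only once, and its conversion error is relative to that weight alone, so these errors do not compound. Theorem 1 then summarizes all the surrogates together.

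## 5 Applications

Theorem 2 gives all cut values and all effective resistances of a streamed graph to a factor $1\pm O(\varepsilon)$. It also applies to kernel ridge regression with the graph kernel $L^+$, that is, to Laplacian smoothing.

**Corollary 1.** Let $L$ be the Laplacian of the stream and $L'$ that of the output. For labels $a\in\mathbb R^n$ and $\nu>0$, let $A=I+\nu L$, $f=A^{-1}a$ and $f'=(I+\nu L')^{-1}a$. On a successful run, for all $a$ and $\nu$ simultaneously,
$$\|f'-f\|_A\le\frac{\varepsilon}{1-\varepsilon}\|f\|_A .$$

Indeed, the spectrum of $A^{1/2}(I+\nu L')^{-1}A^{1/2}$ lies in $[(1+\varepsilon)^{-1},(1-\varepsilon)^{-1}]$. The labels and the regularization may therefore be chosen after the pass.

## 6 Discussion

| Method | Bits, divided by $n/\varepsilon^2$ | Subgraph | Polynomial time |
|---|---|---|---|
| Merge-and-reduce [1, 2] | $\log^4n$ | Yes | Yes |
| Online sampling [6] | $\log^3n$ | Yes | Yes |
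| Resampling [4, 10, 11] | $\log^2n$ | Yes | Yes |
| Cohen-Addad et al. [7] | $\log n\cdot\mathrm{poly}(\log\log n)$ | Yes | Yes |
| **DOSE** | $\log n$ | No | No |
| Lower bound, even offline [5] | $\log n$ | – | – |

*Table 1: One-pass spectral approximation of graphs, up to constant factors.*

The lower bound in Table 1 holds for arbitrary data structures and unlimited time, so it applies to DOSE. At constant accuracy, approximating the whole Laplacian in one pass thus costs the same order of memory as recording the connected components.

Our Filter and Reduce steps are the framework of [7]. Compressing all levels of merge-and-reduce against one shared object is an idea of [14]. Graph densification and its duality with metric embeddings were studied by Hardt, Srivastava and Tulsiani [8]; here we use the obstruction to densification as a code for the edges. Removing weight fractionally from a buffer is in the spirit of Misra and Gries [12]. Lemma 2 is a relative-error variant of the Nyström method [16] for an indefinite matrix.

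**Future developments.** We do not know whether the same space is achievable in polynomial time, or with a subgraph as output. The filter is sequential, so DOSE does not support the arbitrary merge trees of [4]. Our argument also does not cover polynomially small $\varepsilon$.

## A Preliminaries

**Concentration.** Consider a symmetric matrix martingale of dimension $\mathrm{poly}(n)$, starting at zero. If its increments and its predictable quadratic variation have norm $O(a)$, with $a\log n\le1$, then w.h.p. its norm is $O(\sqrt{a\log n})$ [13]. The following is a special case.

**Proposition 3.** Let $0\preceq A_z\preceq a_zA$ and $\sum_zA_z\preceq O(1)A$, and let $\theta^2\ge\log n$. Independently, let $\alpha_z=1/p_z$ with probability $p_z\ge\min(1,\theta^2a_z)$, and $\alpha_z=0$ otherwise. Then w.h.p. $|\sum_z(\alpha_z-1)A_z|\preceq O(\sqrt{\log n}/\theta)A$.

**Stability of the minimizer.** Every landmark graph satisfies
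$$\mathcal E(x,y)=\mathcal E(x,y_{\mathcal E}(x))+\|y-y_{\mathcal E}(x)\|_{\mathcal E}^2 .\tag{4}$$
If $|\mathcal E'-\mathcal E|\preceq\eta\mathcal E$ with $\eta\le1/2$, and $y'$ minimizes $\mathcal E'(x,\cdot)$, then
$$\|y'-y_{\mathcal E}(x)\|_{\mathcal E}^2\le4\eta^2\,\mathcal E(x,y_{\mathcal E}(x)).\tag{5}$$
To see this, put $v=(x,y_{\mathcal E}(x))$ and $\xi=(0,y'-y_{\mathcal E}(x))$. Optimality gives $\xi^\top\mathcal Ev=0=\xi^\top\mathcal E'(v+\xi)$. Hence
$$\tfrac12\mathcal E(\xi)\le\mathcal E'(\xi)=\xi^\top(\mathcal E-\mathcal E')v\le\eta\sqrt{\mathcal E(\xi)\mathcal E(v)} .$$

**Workspace.** Iterated products, characteristic polynomials and pseudoinverses of rational matrices of polynomial size are computable in polylogarithmic space [3]. So are semidefinite inequalities, using the signs of the characteristic polynomial. An object with a short description and specified by such inequalities can therefore be found by exhaustive search, in space proportional to its description plus a polylogarithmic term.

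This is how we apply Proposition 1. Terms of negligible leverage can be dropped, after which each weight fits in a floating-point word. For graphs with weights between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$, multiples of $1/\mathrm{poly}(n)$ suffice.

## B Landmark Sampling (Proof of Theorem 1)

We argue by induction on the rounds. Let $\mathcal E$ be the true form including the current round, and $\mathcal E_u$ the part formed by the edges of $u$. By induction, $\widehat{\mathrm{Res}}$ is within a factor 2 of the resistance $\mathrm{Res}$ in $\mathcal E$. For a linear form $\phi$, put $\|\phi\|_*^2=\sup\phi^2/\mathcal E$, so that $\|y_z-y_{z'}\|_*^2=\mathrm{Res}(z,z')$. These norms only decrease in later rounds.

**Step 1 (space).** Let $h$ be the number of landmarks. There are $O(n\kappa^2)$ edges in total, so rule 1 freezes $O(n/\kappa^3)$ vertices.

If rule 4 freezes $u$, then $w\ge w^*/(q\Delta)$, and so $w^*(y_{z^*}-y_z)^2\le2q\Delta\,\mathcal E_u$. Sum this over the vertices frozen by rule 4 in this round. The sum has rank at most $h$, so taking the trace relative to $\mathcal E$ gives
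$$\sum w^*\,\mathrm{Res}(z^*,z)\le2q\Delta h .$$
Each term exceeds $\lambda/2$. Since $Nq=O(\kappa^2)$, rule 4 freezes $O(Nq\Delta h/\lambda)=O(n/\kappa^3)$ vertices in total.

The accumulated forms involve only landmarks and frozen vertices, so they span dimension $O(n/\kappa^3)$. Each takes $O(q)$ words, so the accumulator takes $O(n/\varepsilon^2)$ words. A line in epoch $J$ has entered at most $q2^{J-J'}$ cells of each epoch $J'\ge J$, so it takes $O(q)$ words.

**Step 2 (cells have small diameter).** Consider a cell with left endpoint $s$. Once the first edge meeting it has been appended, $w^*\ge s/\Delta$. That edge is either the heaviest so far or passed the test against the heaviest. Each later edge passed the test against the heaviest edge of its time. Thus any two landmarks of the cell are joined by a chain of at most $\Delta$ pairs, each of resistance at most $2\lambda\Delta/s$. Resistance is a metric, so the cell has diameter at most $\lambda'/s$, where $\lambda'=2\lambda\Delta^2=2\kappa^{-5}$.

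**Step 3 (noise).** Let $\bar y_{J,i}$ be the mean of $y_{z(s)}$ over a cell of the line of $u$. Define
$$\Xi_{u,J,c}=2^{-J}\sum_{i\le c,\ I_{J,i}\text{ complete}}\omega_{J,i}\,(y_{z_{J,i}}-\bar y_{J,i}),\qquad W_c=\sum_{u,J}\Xi_{u,J,c}^2 .$$
We claim that $W_c\preceq O(1/q)\,\mathcal E$ for every $c\le q$.

The reservoir of an incomplete cell influences nothing, so we may regard its sample as drawn when the cell is completed. The cells completed in a round, and their contents, are determined at the start of that round. Given the past, the increments $e_{u,J}$ of the forms $\Xi_{u,J,c}$ are therefore independent and centered.

Since $\omega_{J,i}\le2i\,4^J/q^2$, Step 2 bounds the norm of each cell's term by $4\sqrt{\lambda'}/q$. Hence $\|\Xi\|_*^2$ and $\|e\|_*^2$ are at most $16\lambda'$.

Put $f(s)=y_{z(s)}-x_u$, so that $\int f^2\le\mathcal E_u$. The variance of a cell's term is at most
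$$\frac{\omega_{J,i}^2}{4^J|I_{J,i}|}\int_{I_{J,i}}f^2\le\frac{16}{3q}\int_{I_{J,i}}\frac{\sqrt s}{2^J}f(s)^2ds .$$
Here we used $\omega_{J,i}\le\frac43|I_{J,i}|$, and $i\le2q\sqrt s/2^J$ on the cell. A position $s$ belongs only to cells with $2^J>\sqrt s$. Summing over all cells of all rounds so far gives
$$\sum\mathbb E\,e^2\preceq(11/q)\,\mathcal E .\tag{6}$$

In the current round, $W_c$ changes by $\sum\mathbb E\,e^2$ plus a sum of independent centered matrices
$$X=\Xi e^\top+e\Xi^\top+ee^\top-\mathbb E\,ee^\top ,$$
where $\Xi$ is the value before the round. Normalize $\mathcal E$ to the identity on its range. Then $\|X\|=O(\lambda')$ and $\mathbb EX^2\preceq O(\lambda')(\Xi\Xi^\top+\mathbb E\,ee^\top)$. By (6) and the inductive bound $W_c\preceq\mathcal E$, the total variance is $O(\lambda')$. So w.h.p.
$$\Big\|\sum X\Big\|=O(\sqrt{\lambda'\log n})=O(\kappa^{-2}).$$
The forms $\mathcal E$ increase over the rounds and $N\kappa^{-2}=O(1/q)$. Adding these deviations to (6) proves the claim.

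Let $\bar r_u$ be $r_u$ with each sample replaced by its cell mean. On the part of $[s_{J,c},s_{J,c+1})$ that lies in epoch $J$, we have $r_u-\bar r_u=2^J\Xi_{u,J,c}/s_{J,c}$ and $s_{J,c}\ge4^{J-1}$. This interval has length at most $2\cdot4^J/q$. At $s=D_u$, $\Xi_{u,J,c}=\Xi_{u,J,q}$. Therefore
$$\sum_u\Big[D_u(r_u-\bar r_u)(D_u)^2+\int_0^{D_u}(r_u-\bar r_u)^2\Big]\preceq16W_q+\frac{32}q\sum_cW_c\preceq O(1/q)\,\mathcal E .\tag{7}$$

**Step 4 (bias).** For $s<1$ the estimate is exact. Otherwise, omitting the index $J$,
$$\bar r_u(s)-\mu_u(s)=\frac1{s_c}\Big(\int_{s_1}^{s_c}f+\frac13\int_{s_1}^{s_2}f\Big)-\frac1s\int_0^sf=\int_0^sk(\sigma)f(\sigma)\,d\sigma .$$
We have $s_2=O(s/q^2)$ and $s-s_c=O(s/q)$. Moreover, $|k|=O(1/s)$ on $[0,s_2]\cup[s_c,s]$ and $|k|=O(1/(qs))$ elsewhere. Hence $\int_0^sk^2\sqrt{s/\sigma}\,d\sigma=O(1/(qs))$. By Cauchy–Schwarz,
$$s\,(\bar r_u(s)-\mu_u(s))^2\le O(1/q)\int_0^s\sqrt{\sigma/s}\;f(\sigma)^2d\sigma .$$
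Evaluate this at $D_u$, and also integrate it against $ds/s$ using $\int_\sigma^\infty\sqrt{\sigma/s}\,ds/s=2$. It follows that the left side of (7), with $\bar r_u-\mu_u$ in place of $r_u-\bar r_u$, is also $O(1/q)\,\mathcal E$.

**Step 5 (conclusion).** By (1), $\mathcal E(x,y)$ is the squared norm of a vector with the following components: $\sqrt{D_u}(x_u-\mu_u(D_u))$, the functions $y_{z(s)}-\mu_u(s)$, and $\sqrt w(x_u-y_z)$ for edges not on a line. Apart from the accumulator's factor $1\pm\varepsilon$, $\widehat{\mathcal E}$ is the squared norm of the vector obtained by replacing $\mu_u$ with $r_u$, and $x_u$ with $y_{z^*}$ in the edges of rule 2.

The second replacement costs at most $\Delta\cdot\frac{w^*}{q\Delta}(x_u-y_{z^*})^2\le\mathcal E_u/q$ per vertex, where we take the worst of its successive heaviest edges. With Steps 3 and 4, the squared distance between the two vectors is $O(\varepsilon^2)\,\mathcal E(x,y)$. The triangle inequality completes the induction. ∎

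## C Densification (Proof of Lemma 1)

Let $\rho=1/\mathrm{poly}(n)$ be sufficiently small, and let $\|F\|_1$ be the total weight of $F$. Call $F$ *removable* if some spread $K$ satisfies
$$|L_K-L_F|\preceq\varepsilon L_F+\rho\|F\|_1I .$$
Spread graphs form a closed convex cone. Taking traces bounds $K$ in terms of $F$, so removable graphs also form a closed convex cone. Choose a removable $F\le H$ of maximum total weight. Then no nonzero removable graph is supported on the edge set $E'$ of $H-F$. If $E'$ is empty, use the empty container.

Otherwise, for every $F'$ on $E'$ with $\|F'\|_1=1$ and every spread $K$,
$$\max_{X_\pm\succeq0,\ \operatorname{tr}X_++\operatorname{tr}X_-=1}\ \langle X_+,(1-\varepsilon)L_{F'}-L_K\rangle+\langle X_-,L_K-(1+\varepsilon)L_{F'}\rangle>\rho .$$
By the minimax theorem, a single pair $X_\pm$ achieves at least $\rho$ for all $(F',K)$. Write $X(e)=b_e^\top Xb_e$. Setting $K=0$, and then scaling $K$ to infinity, gives
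$$(1-\varepsilon)X_+(e)-(1+\varepsilon)X_-(e)\ge\rho\quad\text{for all }e\in E',\tag{8}$$
$$\sum_eK(e)\,(X_+(e)-X_-(e))\le0\quad\text{for all spread }K.\tag{9}$$

Fewer than $Bn$ pairs satisfy $X_+(e)>X_-(e)$. Otherwise these pairs would contain a subgraph of minimum degree at least $B$. With unit weights that subgraph is spread, which contradicts (9).

Add $\rho I/2$ to both matrices. The differences $X_+(e)-X_-(e)$ do not change, and the left side of (8) stays nonnegative. Now $X_\pm(e)$ are squared Euclidean distances in $[\rho,3]$. Proposition 2 gives approximations $\widetilde X_\pm$ within a factor $1\pm\varepsilon/4$. By (8), every $e\in E'$ satisfies $\widetilde X_+(e)>(1+\varepsilon)\widetilde X_-(e)$. Every pair satisfying this inequality has $X_+(e)>X_-(e)$. This is the required container.

Finally, replace each weight $K(e)$ by a multiple of $\rho$ in $[K(e)+\rho,K(e)+2\rho]$. The graph remains spread, since $2B\le n-1$. The total additive error is at most $\rho(\|H\|_1+2n)I\preceq\delta I$. ∎

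## D Nyström Surrogates (Proof of Lemma 2)

Let $P(u,v)=K(u,v)/d_u$, and use the inner product $\langle x,x'\rangle=\sum_ud_ux_ux'_u$. Then $P$ is a self-adjoint contraction, and $L(x):=L_K(x)=\langle x,(I-P)x\rangle$. The entries of $P$ and $P^2$ are at most $1/B$, so $\operatorname{tr}P^2\le n/B$. Also $\|(I-P)x\|^2\le2L(x)$. Put $\theta=\kappa^{27}=B^{1/3}$ and $\eta=\varepsilon^7$.

**Step 1 (sampling landmarks).** Write $m=Px$. We use three families of forms indexed by $z\in V$. Each satisfies the hypotheses of Proposition 3 with $\sum_za_z=O(n/B)$.

(a) $\sum_uK(u,z)(x_u-m_z)^2$, relative to $L(x)$. These forms sum to $\langle x,(I-P^2)x\rangle\le2L(x)$. The eigenvalues of $P$ above $1/2$ span dimension at most $4n/B$, so on that space the traces relative to $L$ sum to $O(n/B)$. On the complement, each form is at most $\sum_uK(u,z)x_u^2\le\|x\|^2/B\le2L(x)/B$. Splitting $x$ between the two spaces loses a factor 2.

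(b) $d_zm_z^2$, relative to $\|x\|^2$. These sum to $\|Px\|^2$, and $a_z=P^2(z,z)$.

(c) $\sum_vK(v,z)(g_v+m_v-m_z)^2$, as a form in $(x,g)$, relative to $L(x)+\|g\|^2$. At $x=0$, each form is at most $\|g\|^2/B$. At $g=0$, the forms sum to $2L(Px)$, whose trace relative to $L$ is at most $2n/B$.

Draw $\alpha$ as in Proposition 3, using the sum of these scores plus $1/B$, with the probabilities rounded up to powers of two. Then $\alpha_z\le\theta$. By Markov's inequality, we can fix an outcome that satisfies the conclusion for (a)–(c), has support $O(n/\theta)$, and for which the forms

(d) $\sum_z\alpha_zK(z,v)(m_z-m_v)^2$, indexed by $v$,

have total trace $O(n/B)$ relative to $L$. By (c), their sum is $O(L)$. Choose a second vector $\alpha'$ in the same way, for all four families.

Let $Z$ be the disjoint union of the two supports. Put $\beta=\alpha/2$ on the first and $\beta=\alpha'/2$ on the second. Define
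$$\mathcal E(x,y)=\sum_{u\in V,\,z\in Z}\beta_zK(u,z)(x_u-y_z)^2,\qquad\Lambda(y)=\frac12\sum_{z,v}\alpha_z\alpha'_vK(z,v)(y_z-y_v)^2 .$$
In $\Lambda$, $z$ ranges over the first support and $v$ over the second. On $Z$ we use the inner product of $\|y\|_{\mathcal E}^2=\sum_z\beta_zd_zy_z^2$. The minimizer $y_{\mathcal E}(x)$ is $Tx:=(Px)|_Z$. Families (a)–(d) give
$$\mathcal E(x,Tx)=\langle x,(I-P^2)x\rangle+O(\eta)L(x),\tag{10}$$
$$\|Tx\|^2=\|Px\|^2+O(\eta)\|x\|^2,\qquad\Lambda(Tx)=L(Px)+O(\eta)L(x).\tag{11}$$

**Step 2 (the landmarks simulate $P$).** As an operator, $\Lambda$ acts on the first support by $(\Lambda y)_z=\sum_v\alpha'_vP(z,v)(y_z-y_v)$, and symmetrically on the second. Family (c) at $x=0$ shows that sampling preserves degrees, so $\Lambda\preceq(2+O(\eta))I$.

Define $\zeta(v)=\sum_z(\alpha_z-1)P(v,z)(m_v-m_z)$. The cross term of the sampling error in (c) is $2\langle g,\zeta\rangle$. Hence $\|\zeta\|\le O(\sqrt{\log n}/\theta)\sqrt{L(x)}$. The same holds for the vector $\zeta'$ defined from $\alpha'$.

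The vector $\Lambda Tx-T(I-P)x$ equals $\zeta'$ on the first support and $\zeta$ on the second. Restriction to $Z$ increases norms by at most $\sqrt\theta$, and $\sqrt{\log n/\theta}\le\eta$. Thus
$$\|\Lambda Tx-T(I-P)x\|\le O(\eta)\sqrt{L(x)} .\tag{12}$$

Sparsify $\Lambda$ to accuracy $\eta$ and scale it by $1-O(\eta)$, so that $0\preceq\Lambda\preceq2I$. The change is bounded by $O(\eta)\Lambda$ and $\Lambda(Tx)=O(L(x))$, so (11) and (12) persist. The contraction $M=I-\Lambda$ and the inner product on $Z$ now take $O(|Z|/\eta^2)=O(n/\kappa^{13})$ words.

For every polynomial $f$ of degree at most $r$,
$$\|f(M)Tx-Tf(P)x\|\le O(r^3\eta)\,\max_{[-1,1]}|f|\,\sqrt{L(x)} .\tag{13}$$
To prove this, let $C_k$ be the Chebyshev polynomials and $E_k=C_k(M)T-TC_k(P)$. Then
$$E_{k+1}=2ME_k-E_{k-1}+2(MT-TP)C_k(P).$$
Since $L(C_k(P)x)\le L(x)$, (12) bounds the last term. The recurrence is solved by Chebyshev polynomials of the second kind in $M$, and the one of degree $j$ has norm at most $j+1$. So $\|E_kx\|\le O(k^2\eta)\sqrt{L(x)}$. The Chebyshev coefficients of $f$ are at most $2\max|f|$, which gives (13).

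**Step 3 (the correction).** Since $I-P=(I-P^2)-P(I-P)$, the form $R$ must supply the second term. Let $r$ be the least odd integer above $1/\varepsilon$, and define the polynomial
$$h(t)=\frac{t-r^{-1}\sin(r\arcsin t)}{t^2} .$$
On $[-1,1]$ we have $|t^2h(t)-t|\le\varepsilon$ and $|th(t)|\le2$. Bernstein's inequality for polynomials gives $|h|=O(r)$. Write $h(t)=h(1)-(1-t)h_1(t)$. The Markov brothers' inequality gives $|h_1|=O(r^3)$. Set
$$R(y)=-\langle y,(I-M)h(M)y\rangle .$$

By (13), and (11) with polarization,
$$\begin{aligned}R(Tx)&=-h(1)\Lambda(Tx)+\langle(I-M)Tx,(I-M)h_1(M)Tx\rangle\\&=-\langle x,P^2h(P)(I-P)x\rangle+O(r^6\eta)L(x).\end{aligned}$$
Together with (10), this gives $\mathcal E(x,Tx)+R(Tx)=(1+O(\varepsilon))L(x)$.

Now let $y=Tx+\xi$. By (13), (11) and $|th(t)|\le2$, we have $\|(I-M)h(M)Tx\|=O(\sqrt{L(x)})$. Therefore
$$|R(y)-R(Tx)|=O\big(\|\xi\|\sqrt{L(x)}+r\|\xi\|^2\big)=O\big(\varepsilon L(x)+\varepsilon^{-1}\|\xi\|^2\big).$$
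With (4), this proves (2). The first condition of Definition 3 follows from (10).

Finally, replace $\mathcal E$ by an $\varepsilon$-accurate reweighted subgraph with $O(n/\varepsilon^2)$ edges, keeping $R$ unchanged. By (4) and (5), both conditions persist with larger constants. ∎

## E Proof of Theorem 2

Let $L$ be the Laplacian of the current prefix, and $\widetilde L$ that of the reweighted edges that passed the filter. We prove by induction that
$$|\widetilde L-L|\preceq\varepsilon(L+\gamma I),\qquad|\widehat L-\widetilde L|\preceq O(\varepsilon)(\widetilde L+\gamma I).\tag{14}$$
All processes are stopped at the first violation. The algorithm aborts if it exceeds its memory.

**Step 1 (filter).** This is the analysis of [6]. Before a violation, $\widehat L+\gamma I\preceq4(L+\gamma I)$. Fix a prefix and normalize by its matrix $L+\gamma I$. Up to that prefix, $\widetilde L-L$ is a martingale whose increments and predictable quadratic variation have norm at most $4/\bar q$. Concentration and a union bound over prefixes give the first part of (14).

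Every retained edge satisfies $(w/p)\,b_e^\top(\widetilde L+\gamma I)^{-1}b_e\ge1/(4\bar q)$. It therefore multiplies $\det(\widetilde L+\gamma I)$ by at least $1+1/(4\bar q)$. The log-determinant has range $O(n\log n)$, so $O(\bar qn\log n)$ edges are retained. Hence $N=O(\log^2n)$ batches suffice.

**Step 2 (rounding and existence).** After Reduce and after Split, we round the weights of each level down to powers of $1+\varepsilon/N$, and delete those below a sufficiently small $1/\mathrm{poly}(n)$. Rounding a graph $H$ in this way changes its Laplacian by at most $(\varepsilon/N)(L_H+\gamma I)$.

In Split, apply Lemma 1 to the current buffer $H$ with $\delta=\varepsilon\gamma/N$. Subtract the resulting graph proportionally from the levels, and round. Let $F_t$ be all the weight removed, including the rounding, and put
$$S_t=L_{F_t}+(L_H+\gamma I)/N .$$
Then $|L_K-L_{F_t}|\preceq O(\varepsilon)S_t$. So Lemma 2 provides a surrogate for $F_t$ with slack $S_t$.

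The algorithm searches over encoded buffers that are levelwise at most $H$, and over surrogates of the sizes in Lemma 2. It accepts the first pair satisfying Definition 3 with slack $S_t$, with the constants from this existence proof. The graph $K$ is never stored.

**Step 3 (buffer error).** Splitting and rounding only decrease weights, and $(1+\varepsilon/\ell)^{\ell+1}\le2$. So the input of each Reduce step is at most twice the Laplacian of the batches it represents. At a fixed level these sets of batches are disjoint. Thus each level contributes error at most $2(\varepsilon/\ell)\widetilde L$. The roundings after Reduce contribute $O(\varepsilon)(\widetilde L+\gamma I)$ in total. Hence
$$\Big|L_{\rm batch}+L_H+\sum_tL_{F_t}-\widetilde L\Big|\preceq O(\varepsilon)(\widetilde L+\gamma I),\qquad S:=\sum_tS_t\preceq O(1)(\widetilde L+\gamma I).$$

**Step 4 (surrogate error).** The landmark sets are disjoint, so $\mathcal E=\sum_t\mathcal E_t$ and $R=\sum_tR_t$ form a surrogate for $\sum_tF_t$ with slack $S$. There are $O(Nn/\kappa^{27})=O(n/\kappa^{25})$ landmarks. After scaling the weights to integers, Theorem 1 applies.

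By (5), $\|\hat y-y_{\mathcal E}(x)\|_{\mathcal E}^2=O(\varepsilon^2)S(x)$. By (4), $\mathcal E(x,\hat y)=O(S(x))$. Substituting into (2) gives
$$\Big|\widehat{\mathcal E}(x,\hat y)+R(\hat y)-\sum_tL_{F_t}(x)\Big|\le O(\varepsilon)S(x).$$
With Step 3 and (3), this proves the second part of (14).

**Step 5 (space).** The buffer has $O(n\ell^3/\varepsilon^2)$ edges. For each level, we store the gaps between the positions of its edges in the lexicographically ordered container. By concavity of the logarithm, $k$ edges take $O((k+n)\log B)$ bits. Each weight takes $O(\log\kappa)$ bits. Including the container, the buffer takes
$$O\big(\varepsilon^{-2}n\log n+\varepsilon^{-2}n\,\ell^3\log\kappa\big)=O(\varepsilon^{-2}n\log n)$$
bits. Its entries can be read by enumerating pairs with the decoder of Proposition 2. The output of Reduce is specified by new weights on edges that are already stored, so it fits in the same space.

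The batch, the current surrogate and Algorithm 1 each take $O(n/\varepsilon^2)$ words. The corrections take $O(Nn/\kappa^{13})$ words. By Appendix A, all searches and evaluations fit in the same order of space.

**Step 6 (output).** We also maintain the connected components, using $O(n)$ words. To answer a query, search for a graph $G'$ with $O(n/\varepsilon^2)$ edges, all inside components, such that
$$|L_{G'}-\widehat L|\preceq O(\varepsilon)(\widehat L+\gamma I).$$
By Proposition 1 and (14), such a graph exists, and any such graph satisfies $|L_{G'}-L|\preceq O(\varepsilon)(L+\gamma I)$. Both Laplacians vanish on the component indicators. On their orthogonal complement $L\succeq n^{-2}I=\gamma I$, because the input weights are at least 1. Therefore $|L_{G'}-L|\preceq O(\varepsilon)L$. ∎
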